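\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Renewal and oscillation in semi-Markov games]{Renewal, Oscillation and Undecidability in Risk-sensitive Semi-Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the renewal theorem holds for zero-sum risk-sensitive semi-Markov games with finitely many states, irreducible transitions and bounded sojourn times: does the value at horizon $t$, minus $t$ times the average value, converge? It need not, even if the sojourn law is non-lattice under every stationary pair of policies. The remainder can carry any prescribed number of independent frequencies, and its convergence is undecidable for single state games with two-point non-lattice sojourn laws. For immediate costs of one sign, we prove convergence whenever the players cannot confine the jump times to a periodic discrete set using only actions that solve the optimality equation.
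\end{abstract}

\maketitle

\section{Introduction}
This paper is about the second term in the value of a long risk-sensitive semi-Markov game. We use the zero-sum model of Bhabak and Saha \cite{BS}, with finitely many states, compact action sets, bounded sojourn times and an irreducible embedded chain. Their verification argument shows that the value $V(i,t)$ at horizon $t$ is $gt+O(1)$, where $g$ is the average value. Their policies may read the past sojourn times, although the saddle point they find ignores them. We ask whether two opposing players, by reading the clock, can keep $V(i,t)-gt$ from converging when the sojourn laws are non-lattice. They can, and we prove three results.
\begin{itemize}
\item We define a span $d$ for the game. If the immediate cost does not change sign, the limiting oscillation of $V(i,t)-gt$ is at most an explicit multiple of $d$, and this bound can be attained. The span is positive exactly when the players can confine the jump times to finitely many residues modulo some period, using only actions that are optimal in the optimality equation. For immediate costs of arbitrary sign we prove convergence when the sojourn laws are not purely atomic (Theorem \ref{main}).
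\item It is not enough to test stationary policies, or any bounded number of residues. Single state games with two-point sojourn laws pass such tests and still oscillate, with as many independent frequencies as one wishes (Theorem \ref{osc}).
\item There is no computable necessary and sufficient condition. Convergence is undecidable for single state games with finite action sets and two-point non-lattice sojourn laws (Theorem \ref{undec}).
\end{itemize}
The games in the last two results have ties in the optimality equation, and they use the age-dependent running cost allowed in \cite{BS}.

Without control, the question is answered by Blackwell's theorem \cite{Bla} and its Markov renewal versions; see \cite{Als} for the non-stochastic kernels produced by exponential costs. Long horizons in Markov renewal programming were considered by Jewell \cite{Jew}. For one controller in discrete time, Schweitzer and Federgruen \cite{SF} characterized convergence for all terminal rewards through the periods of randomized stationary optimal policies, and risk-sensitive value iteration is studied in \cite{CM}. Risk-sensitive semi-Markov control is treated in \cite{HLG} on a finite horizon and in \cite{CCC} for the average cost. After \cite{BS}, Chen and Guo \cite{CG} treated average semi-Markov games on compact state spaces, and algorithms for discrete time games appear in \cite{CGGZ}. These works on games concern $g$ and average saddle points. We know of no published work on the arithmetic of sojourn times in games.

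Several of our tools are borrowed. Following the extreme values of limits of translates comes from Feller's proof of the renewal theorem \cite[Chapter XI]{Fel}. The sets in which a player can hold the play are analogues of the dominions of \cite{AGH}. Theorem \ref{osc} uses cut-and-project sets \cite{Mey}. Theorem \ref{undec} uses the bootstrap closure of \cite{BSU} and the usual space-time diagram of a Turing machine.

Section 2 gives the model and defines the span, and Section 3 proves the renewal theorem. Section 4 introduces a class of single state games, in which Section 5 carries out the two constructions. Section 6 records what remains open.

\section{Finite Horizon Game Model}
The state space $S$ is finite. In state $i$, players 1 and 2 independently choose $a\in A(i)$ and $b\in B(i)$. Player 1 pays $C(i,a,b)$ at once, and then pays at rate $\rho_{(i,a,b)}(s)$ when the sojourn has age $s$. The sojourn time has law $F_{i,a,b}$. Independently of it, the next state is $j$ with probability $p_{ij}(a,b)$. A policy chooses a mixed action as a Borel function of all past states, actions and sojourn times. The two assumptions of \cite{BS} for zero-sum games are in force throughout.

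\begin{assumption}\label{A1}
The sets $A(i)$, $B(i)$ are compact metric spaces, and all $F_{i,a,b}$ are carried by a fixed interval $(0,L]$. The functions $C$ and $p_{ij}$ are continuous in $(a,b)$, and $\rho$ is continuous in $(a,b,s)$ for $s\in[0,L]$. For every bounded Borel $f$, the integral $\int f\,dF_{i,a,b}$ is continuous in $(a,b)$.
\end{assumption}

\begin{assumption}\label{A2}
Every pair of stationary policies makes the embedded chain irreducible.
\end{assumption}

Write $X_n,A_n,B_n,S_n$ for the successive states, actions and sojourn times. Put $T_n=S_0+\dots+S_{n-1}$, $N_t=\sup\{n:T_n\le t\}$, $R_{i,a,b}(s)=\int_0^s\rho_{(i,a,b)}(r)\,dr$ and $M_\rho=\sup|\rho|$. The cost up to time $t$ is
\[
\mathcal C_t=\sum_{k=0}^{N_t}\Big[C(X_k,A_k,B_k)+R_{X_k,A_k,B_k}\big(S_k\wedge(t-T_k)\big)\Big].
\]
Fix $\theta>0$ and set
\[
V(i,t)=\inf_{\pi^1}\sup_{\pi^2}\frac1\theta\log\mathbb E_i^{\pi^1,\pi^2}\big[e^{\theta\mathcal C_t}\big].
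\]
For a continuous function of $(a,b)$, $\val$ denotes its value in mixed actions, with player 1 minimizing.

We quote two results from \cite{BS}. By Lemma 1 there, for each $\alpha\in(0,1)$ there is $r_\alpha$ such that, for all states, actions and policies,
\begin{equation}\label{reg}
\int e^{-rs}F_{i,a,b}(ds)\le\alpha\quad(r\ge r_\alpha),\qquad \mathbb P_i^{\pi^1,\pi^2}[N_t\ge n]\le\alpha^ne^{r_\alpha t}.
\end{equation}
By Theorems 1 and 3 there, the average game has a constant value $g$, and there is $h:S\to\R$ such that the measures
\[
Q_{i,a,b}(j,ds)=e^{\theta[C(i,a,b)+R_{i,a,b}(s)-gs+h(j)-h(i)]}\,p_{ij}(a,b)\,F_{i,a,b}(ds)
\]
on $S\times[0,L]$ satisfy the optimality equation
\begin{equation}\label{opt}
\val_{a,b}|Q_{i,a,b}|=1,\qquad i\in S.
\end{equation}
Here $|Q|$ is the total mass. We fix such an $h$.

For mixed actions $x,y$, let $Q_{i,x,y}$ be the corresponding mixture. By Assumption \ref{A1}, $Q_{i,x,y}(D)$ is jointly continuous in $(x,y)$ for every Borel set $D$. Let $\Sigma(i,x,y)$ be the support of $Q_{i,x,y}$. It is also the support of the joint law of the next state and the sojourn time. For $K\subset S\times\R$, we write $K+t$ for its translate in the time coordinate.

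\begin{definition}
Let $A^*(i)$ and $B^*(i)$ be the compact sets of optimal mixed actions in \eqref{opt}. These actions are called conserving, and so is a policy that uses only them. A pair of policies is lattice of order $N$ if, for some initial state and some $p>0$, all $T_n$ lie almost surely in a fixed set of at most $N$ residues modulo $p$. It is lattice if this holds for some $N$.
\end{definition}

\begin{definition}
A non-empty set $K\subset S\times\R$ is viable if for each $(i,t)\in K$ there is $(x,y)\in A^*(i)\times B^*(i)$ with $\Sigma(i,x,y)+t\subset K$. It is $\delta$-separated if $|t-t'|\ge\delta$ for distinct points $(i,t),(i,t')\in K$ with the same state. The span $d$ of the game is the supremum of the $\delta>0$ for which a viable $\delta$-separated set exists, and $d=0$ if there is none.
\end{definition}

For an uncontrolled renewal process, $d$ is the usual span.

\section{Analysis of the Finite Horizon Game}
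Put $v(i,t)=V(i,t)-gt-h(i)$, and
\[
\overline v=\limsup_{t\to\infty}\max_iv(i,t),\qquad \underline v=\liminf_{t\to\infty}\min_iv(i,t).
\]
Both numbers will be seen to be finite. Thus $\overline v=\underline v$ means that $V(i,t)-gt$ converges to $h(i)$ plus a constant.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2} the following hold.
\begin{itemize}
\item[(i)] We have $d>0$ if and only if some pair of conserving policies is lattice. The pair can then be chosen to depend only on $X_n$ and on $T_n$ modulo $p$.
\item[(ii)] If $C\ge0$ or $C\le0$, then
\[
\overline v-\underline v\le(M_\rho+|g|)\,d.
\]
In particular, $V(i,t)-gt$ then converges if no conserving pair is lattice.
\item[(iii)] Let $C$ be arbitrary. If under every stationary conserving pair the sojourn law in some state is not purely atomic, then $\overline v=\underline v$.
\item[(iv)] If $C=0$, then each $v(i,\cdot)$ is the sum of a continuous almost periodic function and a function tending to zero.
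\end{itemize}
\end{theorem}

Equality holds in (ii) for one state with $C=1$, $\rho=0$ and constant sojourn time $d$, since then $V(t)=\lfloor t/d\rfloor+1$ and $g=1/d$. If the conserving actions are unique, there is only one conserving pair to test, and it is stationary. The proof of the theorem needs three lemmas.

\begin{lemma}\label{dp}
The game with horizon $t$ has a value. The function $V(i,\cdot)$ is locally bounded and c\`adl\`ag. If $W=e^{\theta V}$ is extended by $1$ to negative times, then for $t\ge0$
\begin{equation}\label{dpe}
W(i,t)=\val_{a,b}\ e^{\theta C(i,a,b)}\int e^{\theta R_{i,a,b}(s\wedge t)}\sum_jp_{ij}(a,b)W(j,t-s)\,F_{i,a,b}(ds).
\end{equation}
\end{lemma}

\begin{proof}
If uniformly bounded Borel functions $f_n$ tend to zero pointwise, then
\begin{equation}\label{dini}
\sup_{a,b}\int|f_n|\,dF_{i,a,b}\to0,
\end{equation}
by Dini's theorem applied to the integrals of $\sup_{k\ge n}|f_k|$. Consider the Banach space of c\`adl\`ag functions $w$ on $S\times[0,\infty)$ with finite norm $\sup e^{-rt}|w(i,t)|$. With $w$ in place of $W$, the payoff in \eqref{dpe} is continuous in $(a,b)$. By \eqref{dini} it is c\`adl\`ag in $t$, uniformly in $(a,b)$. So the right side of \eqref{dpe} maps the space into itself, and by \eqref{reg} it is a contraction for large $r$. Let $w\ge0$ be its fixed point. The measurable maximum theorem gives Borel selections of optimal mixed actions at each $(i,t)$.

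Let $Y_n$ be the sum of the terms of $\mathcal C_t$ with $k<n$, and put $Z_n=e^{\theta Y_n}w(X_n,t-T_n)$. If player 1 uses the selected action at $(X_n,t-T_n)$, then $Z_n$ is a supermartingale against every policy. If player 2 does so, it is a submartingale. We have $Z_n=e^{\theta\mathcal C_t}$ for $n>N_t$. Also $Z_n$ is bounded by a constant times $e^{\theta\|C\|N_t}$, which is integrable by \eqref{reg}. Hence the value exists and $W=w$. Finally, Jensen's inequality and \eqref{reg} bound $V$ from below on bounded intervals.
\end{proof}

Put $u=e^{\theta v}$. For $t>L$, equation \eqref{dpe} becomes
\begin{equation}\label{hom}
u(i,t)=\val_{a,b}\int u(j,t-s)\,Q_{i,a,b}(j,ds),
\end{equation}
where the integral includes the sum over $j$.

\begin{lemma}\label{comp}
Let $w,w'$ be locally bounded Borel functions on $S\times[T,\infty)$ that satisfy \eqref{hom} for $t>T+L$. If $w\le w'$ on $S\times[T,T+L]$, then $w\le w'$ everywhere.
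\end{lemma}

\begin{proof}
By \eqref{reg}, choose $r$ with $\int e^{-rs}Q_{i,a,b}(j,ds)\le1/2$ for all $i,a,b$. Let $\beta$ be the supremum of $e^{-rt}(w-w')^+$ over $S\times[T,T']$. A difference of values is at most the largest difference of payoffs, so $\beta\le\beta/2$. Thus $\beta=0$ for every $T'$.
\end{proof}

Positive constants solve \eqref{hom}, by \eqref{opt}. Therefore
\[
M_T=\sup_{i,\ t\ge T}u(i,t),\qquad m_T=\inf_{i,\ t\ge T}u(i,t)
\]
equal the supremum and infimum over $S\times[T,T+L]$. They converge to $M=e^{\theta\overline v}<\infty$ and $m=e^{\theta\underline v}>0$.

Let $\tau_n\to\infty$. Every sequence of subsets of a separable metric space has a subsequence whose lower and upper Kuratowski limits coincide. Pass to such a subsequence for the graphs $\{(i,t,u(i,\tau_n-t)):t\le\tau_n\}$, and call the limit $\mathcal G$. Thus $(i,t,c)\in\mathcal G$ if and only if $u(i,\tau_n-t_n)\to c$ for some $t_n\to t$, and it suffices to check this along a further subsequence. Put
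\[
E^+=\{(i,t):(i,t,M)\in\mathcal G\},\qquad E^-=\{(i,t):(i,t,m)\in\mathcal G\}.
\]

\begin{lemma}\label{prop}
\begin{itemize}
\item[(a)] For each $(i,t)\in E^+$ there is $y\in B^*(i)$ with $\Sigma(i,x,y)+t\subset E^+$ for all $x\in A^*(i)$. For each $(i,t)\in E^-$ there is $x\in A^*(i)$ with $\Sigma(i,x,y)+t\subset E^-$ for all $y\in B^*(i)$.
\item[(b)] For every $i$, both $E^+$ and $E^-$ contain points $(i,t)$ with $t$ arbitrarily large.
\end{itemize}
\end{lemma}

\begin{proof}
We treat $E^+$. The proof for $E^-$ exchanges the players and reverses the inequalities.

(a) Take $t_n\to t$ such that $u(i,\sigma_n)\to M$, where $\sigma_n=\tau_n-t_n$. Let $y_n$ be optimal in \eqref{hom} at $(i,\sigma_n)$. Along a subsequence, $y_n\to y$. Write $\mu_n=M_{\sigma_n-L}$. For every mixed action $x$,
\[
u(i,\sigma_n)\le\int u(j,\sigma_n-s)\,Q_{i,x,y_n}(j,ds)\le\mu_n|Q_{i,x,y_n}|.
\]
In the limit $|Q_{i,x,y}|\ge1$, so $y\in B^*(i)$. If $x\in A^*(i)$, then $|Q_{i,x,y_n}|\le1$, and so
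\[
\int\big[\mu_n-u(j,\sigma_n-s)\big]Q_{i,x,y_n}(j,ds)\le\mu_n-u(i,\sigma_n)\to0.
\]
The integrand is non-negative. If $O$ is an open neighbourhood of $(j,s)\in\Sigma(i,x,y)$, then $Q_{i,x,y_n}(O)$ has a positive limit. Hence the infimum of the integrand over $O$ tends to zero. Shrinking $O$ gives $(j,t+s)\in E^+$.

(b) Fix $t_0$. The supremum of $u$ over $S\times[\tau_n-t_0-L,\tau_n-t_0]$ tends to $M$. So the set of states occurring in $E^+\cap(S\times[t_0,\infty))$ is non-empty. By (a) it is closed under some stationary pair, and by Assumption \ref{A2} it equals $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Suppose that a conserving pair is lattice with modulus $p$. Let $K$ consist of the $(i,t)$ such that, for some $n$, the event $\{X_n=i,\ T_n\equiv t \bmod p\}$ has positive probability. Then $K$ is closed and $\delta$-separated for some $\delta>0$. Almost every history in such an event is followed almost surely by a point of $K$. The mixed actions used at one such history show that $K$ is viable. So $d>0$.

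Conversely, let $K$ be viable and $\delta$-separated. It has at most $N_0=|S|(\lfloor L/\delta\rfloor+1)$ points in any time interval of length $L$. We construct a periodic viable set.

\emph{Step 1: finitely many actions suffice.} The conserving pairs $(x,y)$ for which $\Sigma(i,x,y)$ has at most $N_0$ points form a compact set, because charging $N_0+1$ given disjoint open sets is an open condition. If $(x_0,y_0)$ is such a pair, then all nearby pairs charge each point of $\Sigma(i,x_0,y_0)$. A finite subcover therefore gives a finite family $\mathcal F_i$ of finite supports of conserving pairs such that each $(i,t)\in K$ has some $\Sigma\in\mathcal F_i$ with $\Sigma+t\subset K$.

The times occurring in these supports are atoms, hence positive. Let $s_*$ be the smallest. Let $\Gamma\subset\R$ be the group they generate, and $\|\cdot\|$ the word length for these generators.

\emph{Step 2: a run of least width.} Call a non-empty finite subset of $S\times\Gamma$ a front. A move removes the earliest point $(i,t)$ of a front, with ties broken by a fixed order on $S$, and adds $\Sigma+t$ for some $\Sigma\in\mathcal F_i$. A run is a sequence of fronts obtained by successive moves from a single point. Its width is the supremum of the sizes of its fronts. Each front of a run lies in a time interval of length $L$. In a run of width at most $N$, any $N$ consecutive moves raise the earliest time by at least $s_*$.

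Moving inside a translate of $K$ gives an infinite run of width at most $N_0$. Let $(P_n)$ be an infinite run of least width $N$. We claim that $\|t-t'\|$ is bounded over all $n$ and all $(i,t),(i',t')\in P_n$.

Suppose that two points of $P_n$ have $\|t-t'\|>2k$. Put $P'_n=\{(i,t)\}$. For $l\ge n$, apply the move $P_l\to P_{l+1}$ to $P'_l$ if the removed point lies in $P'_l$, and otherwise put $P'_{l+1}=P'_l$. Define $P''_l$ in the same way from $(i',t')$. These are non-empty subsets of $P_l$. For $l\le n+k$ their times lie within word distance $k$ of $t$ and $t'$ respectively, so they are disjoint. After the idle steps are deleted, $(P'_l)_{n\le l\le n+k}$ is therefore a run of width at most $N-1$. Its final times are at least $t-L+\lfloor k/N\rfloor s_*$, so it has at least $\lfloor k/N\rfloor s_*/L-1$ moves. If $k$ could be arbitrarily large, K\"onig's lemma would give an infinite run of width at most $N-1$. This proves the claim.

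\emph{Step 3: periodicity.} By the claim, the $P_n$ have finitely many shapes up to translation. So $P_{n'}=P_n+p$ for some $n'\ge n+N$, and then $p>0$. Repeat the moves between $n$ and $n'$ for ever. The earliest time tends to infinity, so every point of every front is eventually removed. Hence
\begin{equation}\label{per}
K'=\bigcup_{n\le l<n'}(P_l+p\Z)
\end{equation}
is viable. Attach a conserving pair witnessing this to each of the finitely many classes of $K'$ modulo $p$, and fixed conserving actions to all other points. Take $(i,t_0)\in K'$, start in $i$, and use the pair attached to $(X_n,t_0+T_n)$. This pair of policies is lattice.

\medskip
(ii) Assume $m<M$ and $C\ge0$. Call $\eta\ge0$ a descent length if there are a state $i$ and horizons $\sigma_n>\sigma_n'\to\infty$ with
\[
\sigma_n-\sigma_n'\to\eta,\qquad u(i,\sigma_n')\to M,\qquad u(i,\sigma_n)\to m.
\]
If $(i,t)\in E^-$, $(i,t')\in E^+$ and $t'>t$, then $t'-t$ is a descent length. So descent lengths exist, by Lemma \ref{prop}(b). By a diagonal argument there is a smallest one, $\delta$.

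Since $C\ge0$, the process $\mathcal C_t+M_\rho t$ is non-decreasing. Hence so is $v(i,t)+(M_\rho+|g|)t$, and
\[
0<\overline v-\underline v\le(M_\rho+|g|)\,\delta.
\]
It remains to show that $\delta>0$ implies $\delta\le d$. Take $i,\sigma_n,\sigma_n'$ realizing $\delta$, and form $E^\pm$ from $\tau_n=\sigma_n$. Let
\[
K=\{(j,t)\in E^-:(j,t+\delta)\in E^+\}.
\]
It contains $(i,0)$. Given $(j,t)\in K$, use Lemma \ref{prop}(a) to choose $x$ for $(j,t)\in E^-$ and $y$ for $(j,t+\delta)\in E^+$. Then $\Sigma(j,x,y)+t\subset K$, so $K$ is viable. If $(j,t)$ and $(j,t+\eta)$ were both in $K$ with $0<\eta<\delta$, then $(j,t+\eta)\in E^-$ and $(j,t+\delta)\in E^+$ would give the descent length $\delta-\eta$. So $K$ is $\delta$-separated, as required. For $C\le0$, use ascents instead of descents and exchange $E^+$ and $E^-$.

\medskip
(iii) We first note the following fact.
\begin{equation}\label{fin}
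\begin{gathered}
\text{If $d>0$, then some stationary conserving pair}\\
\text{has a finitely supported sojourn law in every state.}
\end{gathered}
\end{equation}
Indeed, take a viable separated set and choose one witnessing pair for each state occurring in it. These pairs have finite supports. The states that occur form a closed set under them, which is $S$ by Assumption \ref{A2}.

So the hypothesis of (iii) gives $d=0$. Suppose that $m<M$. The construction of $K$ in (ii) did not use the sign of $C$, so the smallest descent length is zero. Fix $T$, and let $J$ be the supremum of the absolute jumps of $v$ on $S\times(T,T+L+1]$. For $\varepsilon>0$ and all small $\eta>0$, we have $|v(i,t+\eta)-v(i,t)|\le J+\varepsilon$ on $S\times[T,T+L]$. Lemma \ref{comp} extends this to all $t\ge T$. Since zero is a descent length, $J\ge\overline v-\underline v$. As $T$ was arbitrary, the set
\[
I=\Big\{i:\ \limsup_{t\to\infty}|u(i,t)-u(i,t-)|=M-m\Big\}
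\]
is non-empty.

Let $i\in I$. By \eqref{dini}, both $u(\cdot,t)$ and $u(\cdot,t-)$ solve \eqref{hom}. We can name them $u^+$ and $u^-$, in some order, so that $u^+(i,\sigma_n)\to M$ and $u^-(i,\sigma_n)\to m$ for some $\sigma_n\to\infty$. At $(i,\sigma_n)$ take $y_n$ optimal for $u^+$ and $x_n$ optimal for $u^-$. Along a subsequence they converge to $y$ and $x$, which are conserving as in Lemma \ref{prop}. Thus $|Q_{i,x_n,y_n}|\to1$, and
\[
\int(u^+-u^-)(j,\sigma_n-s)\,Q_{i,x_n,y_n}(j,ds)\ge(u^+-u^-)(i,\sigma_n)\to M-m.
\]
The integrand is at most $M-m+o(1)$, uniformly. So for each $\varepsilon>0$, the set where it is below $M-m-\varepsilon$ has measure tending to zero. Hence every state charged by $Q_{i,x,y}$ lies in $I$. Moreover, all the integrands vanish outside one countable set $D$, and so $Q_{i,x,y}(D^c)=\lim Q_{i,x_n,y_n}(D^c)=0$. By Assumption \ref{A2}, $I=S$. We have found a stationary conserving pair whose sojourn laws are all purely atomic, a contradiction.

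\medskip
(iv) When $C=0$, the bounded function $v$ is Lipschitz in $t$. By Lemma \ref{comp}, the supremum of $|v(i,t+T)-v(i,t+T')|$ over $S\times[0,\infty)$ equals its supremum over $S\times[0,L]$. By the Arzel\`a--Ascoli theorem, the translates of $v(i,\cdot)$ are therefore relatively compact for uniform convergence on $[0,\infty)$. By Fr\'echet's theorem \cite{Fre}, a bounded continuous function with this property has the stated form.
\end{proof}

The span can often be seen to vanish at once.

\begin{corollary}
Under Assumptions \ref{A1} and \ref{A2}, each of the following conditions implies $d=0$, and hence convergence of $V(i,t)-gt$ if $C$ does not change sign.
\begin{itemize}
\item[(a)] Under every stationary conserving pair, the sojourn law in some state has infinite support.
\item[(b)] There are $\mathbb Q$-linear subspaces $\Gamma_1,\Gamma_2$ of $\R$ with $\Gamma_1\cap\Gamma_2=\{0\}$ such that every $F_{i,a,b}$ has an atom in each of them.
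\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{fin}. For (b), suppose $d>0$ and take $K'$ from \eqref{per}. Each of the finite supports used there contains a time in $\Gamma_1$. Following such times inside $K'$, we eventually repeat a class modulo $p$. So a positive multiple of $p$ lies in $\Gamma_1$, and $p\in\Gamma_1$. Likewise $p\in\Gamma_2$, which is impossible.
\end{proof}

Condition (b) covers finite games whose laws have finitely many atoms, at least two each, at jointly rationally independent locations.

\section{Single State Game Model}
From now on there is one state, which we omit from the notation. The action sets are finite, $C=0$, and each sojourn law is uniform on two points. The running cost is $\rho=R'$, where $R:\R\to[0,1]$ is continuously differentiable, does not depend on the actions, and vanishes at $0$ and at every possible sojourn time. We call this a \emph{timing game}.

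Assumptions \ref{A1} and \ref{A2} hold. A completed sojourn costs nothing, so $g=0$, we may take $h=0$, and every action is conserving. Moreover
\[
\mathcal C_t=R(t-T_{N_t}).
\]
Thus $V=v$ takes values in $[0,1]$, and it is Lipschitz.

\begin{definition}
A Borel set $E\subset\R$ is a trap for a player if, for each $t\in E$, that player has an action which ensures $t-s\in E$ for every action of the opponent and every resulting sojourn time $s$.
\end{definition}

A player with a trap $E$ can keep the remaining horizon $t-T_n$ in $E$. Hence, for every $\theta>0$ and every $t\ge0$ in $E$,
\begin{equation}\label{trap}
V(t)\le\sup_ER\ \text{ if the player is 1},\qquad V(t)\ge\inf_ER\ \text{ if the player is 2}.
\end{equation}

\section{Analysis of Single State Games}
The first result shows that in Theorem \ref{main}(ii) one cannot restrict attention to stationary pairs, or to lattice pairs of bounded order.

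\begin{theorem}\label{osc}
For all integers $\nu\ge2$ and $N\ge1$ there is a timing game with $\nu$ actions for player 1 and $2^\nu$ actions for player 2 such that the following hold for every $\theta>0$.
\begin{itemize}
\item[(i)] No pair of policies is lattice of order $N$. In particular, the sojourn law is non-lattice under every stationary pair.
\item[(ii)] $\liminf_{t\to\infty}V(t)=0$ and $\limsup_{t\to\infty}V(t)=1$.
\item[(iii)] There are no $\omega\in\R^{\nu-1}$ and continuous $f$ on $(\R/\Z)^{\nu-1}$ with $V(t)-f(t\omega)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\one=(1,\dots,1)\in\R^\nu$. Choose an invertible matrix $G$ whose $\nu^2$ entries are rationally independent, and such that the coordinates of $G^{-1}\one$ are also rationally independent. Almost every matrix will do. Put $\Lambda=G\Z^\nu$. By Kronecker's theorem, every half-line $\{t\one:t\ge T\}$ is dense in $\R^\nu/\Lambda$. We use the maximum norm, and fix $\varepsilon>0$ so that distinct points of $\Lambda$ are at least $6\varepsilon$ apart.

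Player 1 chooses $a\in\{1,\dots,\nu\}$ and player 2 chooses $b\in\{-1,1\}^\nu$. Say that $\lambda\in\Lambda$ suits $(a,b)$ if its coordinates are positive and
\[
0<b_j(\lambda_a-\lambda_j)<\varepsilon\qquad(j\ne a).
\]
By density, there are arbitrarily large $t$ for which some $t\one-\lambda$ lies in the non-empty open set
\[
\{w:\ |w|<\varepsilon/2,\ \ b_j(w_j-w_a)>0\text{ for }j\ne a\}.
\]
So suitable vectors exist in every open cone containing $\one$.

First choose a suitable $\lambda^1(a,b)$ for each $(a,b)$. Let $\mathcal W$ be the finite set of sums of between $1$ and $N$ of these vectors, with repetitions allowed. A non-zero vector of $\Lambda$ has distinct coordinates, so some open convex cone containing $\one$ misses $\mathcal W$. Choose suitable vectors $\lambda^2(a,b)$ in this cone. The sojourn law under $(a,b)$ is uniform on $s_1(a,b)$ and $s_2(a,b)$, where $s_e(a,b)$ is the $a$-th coordinate of $\lambda^e(a,b)$.

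If $s=\lambda_a$, then $s\one\equiv(\lambda_a-\lambda_j)_j$ modulo $\Lambda$. So passing from $t\one$ to $(t-s)\one$ on the torus leaves coordinate $a$ fixed, and moves each other coordinate $j$ by less than $\varepsilon$ in the direction $-b_j$.

Put $c=(3\varepsilon,0,\dots,0)$ and, in $\R^\nu/\Lambda$,
\[
D^+=\{z:\dist(z,c)\le\varepsilon\},\qquad D^-=\{z:\dist(z,c)\ge2\varepsilon\}.
\]
Let $R(t)=\chi(t\one)$, where $\chi$ is a smooth function into $[0,1]$ equal to $1$ on $D^+$ and $0$ on $D^-$. Points within $\varepsilon$ of the origin lie in $D^-$. So $R$ vanishes at $0$ and at all sojourn times, and we have a timing game.

(i) Suppose that the $T_n$ take at most $N$ residues modulo $p$. At each residue of positive probability, some pair $(a,b)$ is used with positive probability, and both its sojourn times lead to such residues. Following $s_1$ only gives a cycle of at most $N$ steps, and so does following $s_2$ only. Thus for $e=1,2$ there are integers $n_e(a,b)\ge0$, with total between $1$ and $N$, such that
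\[
\ell_e=\sum_{a,b}n_e(a,b)\,s_e(a,b)\in p\Z.
\]
Hence $q_1\ell_1=q_2\ell_2$ for some positive integers $q_1,q_2$. Put $w^e(a)=\sum_bn_e(a,b)\lambda^e(a,b)$. Then
\[
\sum_a\big(q_1w^1(a)-q_2w^2(a)\big)_a=0.
\]
The entries of $G$ are rationally independent, so $q_1w^1(a)=q_2w^2(a)$ for every $a$. For some $a$ these vectors are non-zero. Then $w^1(a)$ lies both in $\mathcal W$ and in the cone, a contradiction.

(ii) The set $\{t:t\one\in D^+\}$ is a trap for player 2. At $c+z$ with $|z|\le\varepsilon$, this player takes $b_j=1$ if $z_j\ge0$ and $b_j=-1$ otherwise.

The set $\{t:t\one\in D^-\}$ is a trap for player 1. At distance at least $3\varepsilon$ from $c$ any action will do. At $c+z$ with $2\varepsilon\le|z|<3\varepsilon$, this player takes $a$ with $|z_a|\ge2\varepsilon$. The new displacement has norm in $[2\varepsilon,4\varepsilon]$, so its distance from $\Lambda$ is at least $2\varepsilon$.

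Both traps are unbounded above, and \eqref{trap} gives $V=1$ on the first and $V=0$ on the second.

(iii) Suppose that $f$ and $\omega$ exist. The closure $H$ of $\{(t\omega,t\one):t\in\R\}$ is a subtorus of $(\R/\Z)^{\nu-1}\times\R^\nu/\Lambda$, and each of its points is a limit along some sequence $t\to+\infty$. It projects onto the second factor, so $\dim H\ge\nu$. Hence it contains a line $\{(0,rw):r\in\R\}$ with $|w|=1$. Take $\xi$ with $(\xi,c)\in H$. Then also $(\xi,c+3\varepsilon w)\in H$. Since $c$ is interior to $D^+$, we get $f(\xi)=1$. Since $c+3\varepsilon w$ is interior to $D^-$, we get $f(\xi)=0$. This is a contradiction.
\end{proof}

The last theorem rules out a computable exact criterion.

\begin{theorem}\label{undec}
From a Turing machine one can compute a timing game with the following properties.
\begin{itemize}
\item[(i)] Each sojourn law is uniform on $\{1,s\}$ for some irrational $s\in(0,1)\cap\Z[\sqrt2,\sqrt3]$. The running cost is piecewise polynomial, with coefficients and breakpoints in $\mathbb Q(\sqrt2,\sqrt3)$.
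\item[(ii)] For every $\theta>0$, $V(t)$ converges if and only if the machine does not halt on the blank tape.
\end{itemize}
\end{theorem}

We need one auxiliary lemma. Let $\mathcal U$ be a finite family of non-empty finite subsets of $\Z^3\setminus\{0\}$. Call $Z\subset\Z^3$ $\mathcal U$-closed if $z+U\subset Z$ with $U\in\mathcal U$ implies $z\in Z$. Let $[Z_0]$ be the smallest $\mathcal U$-closed set containing $Z_0$.

\begin{lemma}\label{tm}
From a Turing machine one can compute $\mathcal U$ and a non-empty finite set $Z_0$ such that:
\begin{itemize}
\item[(a)] each $z\in Z_0$ has some $U\in\mathcal U$ with $z+U\subset Z_0$;
\item[(b)] if the machine halts on the blank tape, then $[Z_0]$ is finite;
\item[(c)] otherwise $[Z_0]$ contains an infinite arithmetic progression.
\end{itemize}
\end{lemma}

\begin{proof}
Start the machine at cell $0$ of a two-sided tape, and freeze its configuration if it halts. Row $n$ of its diagram occupies the cells $(k,n)$ with $|k|\le n+1$. It has a left and a right end marker. Between them is the tape at time $n$, with the machine state attached to the scanned symbol. Number all these symbols $q=0,1,\dots$.

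A window is a word placed on a subinterval of $\{-2,\dots,2\}$ that meets $\{-1,0,1\}$ and that, on each side, either reaches $\pm2$ or ends with the corresponding marker. The symbol at $(k,n+1)$ is a computable function of the window seen in row $n$ around $k$. For each window without a halting state, introduce the rule that derives this symbol from all the cells of the window. For windows that cannot occur the conclusion is arbitrary. Take the three cells of row $0$ as axioms. By induction, everything derived agrees with the diagram, and a cell can be derived only from its true window.

If the machine does not halt, the whole diagram is derived, including the right markers at $(n+1,n)$. Suppose it halts at $(k_0,n_0)$. By induction on $n>n_0$, no cell $(k,n)$ with $|k-k_0|\le2(n-n_0)$ is derived, since its window contains the halting cell or a cell that is not derived. For large $n$ this excludes the whole row. So only finitely many cells are derived.

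We now remove the symbols. Put $\kappa(q,e)=2^{3q+e}$ for $e=0,1,2$, and represent symbol $q$ at $c\in\Z^2$ by the three points $(c,\kappa(q,e))$. Let $Z_0$ represent the axioms, and let $Z$ represent everything derived. For each $q$ and $e$, put in $\mathcal U$ the set
\[
\{(0,\kappa(q,e')-\kappa(q,e)):e'\ne e\}.
\]
This gives (a). For each rule deriving $q$ at $c$ from symbols $q_l$ at $c+c_l$, and each $e$, also put in $\mathcal U$ the set
\[
\{(c_l,\kappa(q_l,e')-\kappa(q,e)):\text{all }l,\ e'=0,1,2\}.
\]
No vector here is zero, as $c_l\neq0$. Induction on derivations gives $Z\subset[Z_0]$.

Conversely, suppose that $(c,w)+U\subset Z$, where $U$ was introduced for $(q,e)$. Then $(c,w)+U$ contains two points whose last coordinates are $w-\kappa(q,e)+2^\alpha$ and $w-\kappa(q,e)+2^\beta$ with $\alpha\ne\beta$. Both are powers of two. A non-zero difference of two powers of two determines both powers, so $w=\kappa(q,e)$. The inclusion now says that $q$ at $c$, or every premise of a rule deriving it, has been derived. Hence $(c,w)\in Z$. Thus $Z=[Z_0]$, which gives (b) and (c).
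\end{proof}

\begin{proof}[Proof of Theorem \ref{undec}]
Take $\mathcal U$ and $Z_0$ from Lemma \ref{tm}. Define $\phi:\Z^3\to\R/\Z$ by $\phi(z)=z_1\sqrt2+z_2\sqrt3+z_3\sqrt6$. Its value is irrational for $z\ne0$, so $\phi$ is injective and omits $1/2$. Put $\Phi=\frac12+\phi$. For $w\ne0$, let $s(w)\in(0,1)$ be congruent to $-\phi(w)$. Distances below are taken in $\R/\Z$.

Player 2 chooses $U\in\mathcal U$. Player 1 chooses a map $a$ on $\mathcal U$ with $a(U)\in U$ for all $U$. The sojourn law is uniform on $\{1,s(a(U))\}$. Modulo $1$, the remaining horizon therefore either stays fixed or increases by $\phi(a(U))$. Let
\[
R(t)=\Big(\max\big\{0,\ 1-\dist(t,\Phi(Z_0))^2/\eta_0^2\big\}\Big)^2.
\]
Here $\eta_0>0$ is rational, less than half the least distance between points of $\Phi(Z_0)$, and less than the distance from $\Phi(Z_0)$ to the sojourn times. The latter distance is positive because $\phi$ omits $1/2$. This is a computable timing game satisfying (i). By Lemma \ref{tm}(a), the horizons congruent to points of $\Phi(Z_0)$ form a trap for player 2, so $V=1$ at all of them.

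\emph{Suppose that the machine halts.} Then $Z=[Z_0]$ is finite. Choose $\eta\in(0,\eta_0)$ so small that
\[
E=\{t:\dist(t,\Phi(Z))\ge\eta\}
\]
is non-empty, and that distinct points of the form $\Phi(z-w)$, with $z\in Z$ and $w\in\bigcup\mathcal U$, are at least $2\eta$ apart.

Let $t\in E$ and $U\in\mathcal U$. We claim that $t-s(w)\in E$ for some $w\in U$. Otherwise each $w\in U$ has some $z_w\in Z$ with $\dist(t,\Phi(z_w-w))<\eta$. By the choice of $\eta$, all the $z_w-w$ equal one point $z$. Then $z+U\subset Z$, so $z\in Z$, contradicting $t\in E$.

Thus $E$ is a trap for player 1. By \eqref{trap}, $V\le(1-\eta^2/\eta_0^2)^2<1$ on $E\cap[0,\infty)$. Since $E$ has period $1$, $V$ does not converge.

\emph{Suppose that the machine does not halt.} Let $Z'$ be the set of $z$ such that $V(t)\to1$ as $t\to\infty$ along $t\equiv\Phi(z)$. It contains $Z_0$. For $t>1$ and $U\in\mathcal U$, equation \eqref{dpe} gives
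\[
W(t)\ge\tfrac12W(t-1)+\tfrac12\min_{w\in U}W(t-s(w)).
\]
If $z+U\subset Z'$, then the lower limit $\ell$ of $W$ along $t\equiv\Phi(z)$ satisfies $\ell\ge(\ell+e^\theta)/2$. Since $W\le e^\theta$, we get $z\in Z'$. So $Z'$ is $\mathcal U$-closed and contains $[Z_0]$. By Lemma \ref{tm}(c), $\Phi(Z')$ contains a forward orbit of an irrational rotation, and is therefore dense. As $V$ is Lipschitz, $V(t)\to1$.
\end{proof}

\section{Conclusion}
In the model of \cite{BS}, with immediate costs of one sign, the renewal theorem holds once the non-lattice condition is imposed on all conserving policies that read the clock periodically. Imposing it on stationary policies alone is not enough, and no algorithm decides convergence in general. One case is left open. We do not know whether $d=0$ implies convergence when $C$ takes both signs and some stationary conserving pair has only purely atomic sojourn laws.

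\begin{thebibliography}{99}
\bibitem{AGH} M. Akian, S. Gaubert and A. Hochart, A game theory approach to the existence and uniqueness of nonlinear Perron--Frobenius eigenvectors, \emph{Discrete Contin. Dyn. Syst.} 40 (2020), 207--231.
\bibitem{Als} G. Alsmeyer, Quasi-stochastic matrices and Markov renewal theory, arXiv:1312.3090.
\bibitem{BS} A. Bhabak and S. Saha, Zero and non-zero sum risk-sensitive semi-Markov games, arXiv:2106.04889.
\bibitem{Bla} D. Blackwell, A renewal theorem, \emph{Duke Math. J.} 15 (1948), 145--150.
\bibitem{BSU} B. Bollob\'as, P. Smith and A. Uzzell, Monotone cellular automata in a random environment, \emph{Combin. Probab. Comput.} 24 (2015), 687--722.
\bibitem{CM} R. Cavazos-Cadena and R. Montes-de-Oca, The value iteration algorithm in risk-sensitive average Markov decision chains with finite state space, \emph{Math. Oper. Res.} 28 (2003), 752--776.
\bibitem{CCC} S. Ch\'avez-Rodr\'iguez, R. Cavazos-Cadena and H. Cruz-Su\'arez, Controlled semi-Markov chains with risk-sensitive average cost criterion, \emph{J. Optim. Theory Appl.} 170 (2016), 670--686.
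\bibitem{CG} F. Chen and X. Guo, Zero-sum semi-Markov games with the risk-sensitive average reward criterion, \emph{J. Optim. Theory Appl.} (2025).
\bibitem{CGGZ} F. Chen, X. P. Guo, X. Guo and J. Zhang, Algorithms for zero-sum stochastic games with the risk-sensitive average criterion, arXiv:2505.04546.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{Fre} M. Fr\'echet, Les fonctions asymptotiquement presque-p\'eriodiques continues, \emph{C. R. Acad. Sci. Paris} 213 (1941), 520--522.
\bibitem{HLG} Y. Huang, Z. Lian and X. Guo, Risk-sensitive semi-Markov decision processes with general utilities and multiple criteria, \emph{Adv. in Appl. Probab.} 50 (2018), 783--804.
\bibitem{Jew} W. S. Jewell, Markov-renewal programming I, II, \emph{Oper. Res.} 11 (1963), 938--971.
\bibitem{Mey} Y. Meyer, \emph{Algebraic Numbers and Harmonic Analysis}, North-Holland, 1972.
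\bibitem{SF} P. J. Schweitzer and A. Federgruen, The asymptotic behavior of undiscounted value iteration in Markov decision problems, \emph{Math. Oper. Res.} 2 (1977), 360--381.
\end{thebibliography}

\end{document}
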